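# How Many Features Does the Latent Feature Lasso Select?

Claude

*Autonomous unpublished manuscript*

## Abstract

A latent feature model explains each observation as the sum of a subset of dictionary elements. The Latent Feature Lasso (Yen et al., 2017) fits this model to $N$ observations in $\mathbb R^D$ by a convex program over all $2^N$ possible features, and relies on an $\ell_1$ penalty to keep few of them. We determine how many it keeps.

The estimator is equivalent to fitting a zonoid to the data under a mean-width penalty. Fix $D$, and let the data be i.i.d. with a density, a finite second moment, and a support whose boundary is null. We prove that the size of the sparsest solution, divided by $N$, converges to the expected divergence of the projection onto the population zonoid. If the density is positive, this limit is positive whenever the population fit is nonzero. If the penalty tends to zero, every solution has at least $(1-o(1))ND$ features, although $N$ features would interpolate the data.

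For Gaussian noise of level $\sigma$, $1\ll D\ll N$, a penalty proportional to $\sigma$ and a dictionary of total length $o(\sigma D)$, we find the limiting ratio to $ND$ in closed form. Finally, for $D\ge2$, a positive density and a fixed penalty with nonzero fit, all individual weights tend to zero, and any $T$ features, up to order $N/\log N$, miss the optimal value by $\Omega(1/T^2)$.

## 1. Introduction

In a latent feature model, a data matrix $X\in\mathbb R^{N\times D}$ is approximated by $ZW$. The matrix $W$ is a dictionary, and the binary matrix $Z$ records which observations carry which features. The number of features is usually unknown. Bayesian approaches put a prior on it (Griffiths & Ghahramani, 2005). Algebraic and spectral approaches tie it to a rank (Slawski et al., 2013; Tung & Smola, 2014; Kueng & Tropp, 2019).

The Latent Feature Lasso of Yen et al. (2017) leaves the choice to an atomic norm, in the spirit of convex matrix factorization (Bach et al., 2008; Bach, 2013). Yen et al. bound the risk of a greedy algorithm that is stopped early, so the number of features in their bound is set by the stopping time. This leaves a basic question open: *how many features does the penalty itself select?*

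The bounds we know of are upper bounds. Carathéodory's theorem gives a solution with at most $ND$ features (Bach, 2013; Boyer et al., 2019). Such bounds can be very loose. The nonparametric maximum likelihood estimator of a univariate Gaussian mixture has a Carathéodory bound of $N$ atoms, yet it uses only $O(\log N)$ on subgaussian data (Polyanskiy & Wu, 2020). Here $ND$ looks especially loose, since $Z=I$ fits any data exactly with $N$ features. The question is also hard to settle numerically, because evaluating the atomic norm is NP-hard (Caprara et al., 2026).

We answer it with an exact limit law in fixed dimension (Theorem 3) and a closed formula in a high-dimensional Gaussian regime (Theorem 4). Under the assumptions of Theorem 3, the bound $ND$ is asymptotically attained at the tuning used in the risk analysis of Yen et al. For positive densities, $D\ge2$ and a fixed penalty with nonzero fit, merging parallel features still leaves order $N$ of them. In the same setting, we rule out consistent estimation of the coefficient vector (Theorem 5) and give a lower bound for approximate solutions (Theorem 6).

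Several ingredients come from earlier work. The group Lasso form of the objective is in Bach (2013). Zonoids are classical (Bolker, 1969), and Bach (2017) used them to describe the greedy step for convex neural networks. Counting parameters through degrees of freedom is familiar from shape-restricted regression (Meyer & Woodroofe, 2000) and the Lasso (Zou et al., 2007; Dossal et al., 2013; Bellec & Zhang, 2021). The Jacobian of the group Lasso was computed by Vaiter et al. (2012).

For a general group Lasso, that Jacobian does not give a sharp count through its trace, since a group can contribute anything from $1$ to $D$. We show that, for this estimator at a fixed penalty, the total excess over one per group stays bounded as $N$ grows. We then identify the limit of the trace.

## 2. Problem Setup

Let $X$ have rows $x_1,\dots,x_N$. Unmarked norms are Euclidean or Frobenius. For $\lambda,\tau>0$, the Latent Feature Lasso minimizes

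$$F(c)=\frac\tau2\operatorname{tr}\Big[X^T\Big(\sum_z c_z zz^T+N\tau I\Big)^{-1}X\Big]+\lambda\|c\|_1 \tag{1}$$

over vectors $c\ge0$ indexed by $z\in\{0,1\}^N$. The first term is the value of a ridge regression, so

$$F(c)=\min_w\ \frac1{2N}\Big\|X-\sum_z zw_z^T\Big\|^2+\sum_{z:c_z>0}\Big(\frac{\tau\|w_z\|^2}{2c_z}+\lambda c_z\Big),$$

where $w_z\in\mathbb R^D$ vanishes when $c_z=0$. Minimizing over $c$ first gives $c_z=\sqrt{\tau/(2\lambda)}\,\|w_z\|$ and the equivalent problem

$$\min_w\ \frac1{2N}\Big\|X-\sum_z zw_z^T\Big\|^2+\rho\sum_z\|w_z\|,\qquad \rho:=\sqrt{2\lambda\tau}. \tag{2}$$

Corresponding minimizers of (1) and (2) have the same support, and we call either one a *solution*. A feature $z$ in the support has *direction* $u_z=w_z/\|w_z\|$. We study two quantities:

- $\hat K$, the smallest number of features in a solution;
- $\hat m$, the smallest number of distinct directions in a solution.

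Write $\hat X=\sum_z zw_z^T$ and $R=X-\hat X$, with rows $\hat x_i$ and $r_i$. Let $\hat\ell=\sum_z\|w_z\|$. The optimality conditions for (2) are

$$\|R^Tz\|\le N\rho\ \text{ for all }z,\qquad R^Tz=N\rho\,u_z\ \text{ if }w_z\ne0. \tag{3}$$

They give $\langle R,\hat X\rangle=N\rho\hat\ell$. They also show that $R$ is the projection of $X$ onto the symmetric convex set

$$\mathcal C=\Big\{R:\max_z\|R^Tz\|\le N\rho\Big\}=\Big\{R:\frac1N\sum_i\langle r_i,u\rangle_+\le\rho\|u\|\ \text{ for all }u\Big\}. \tag{4}$$

Hence $\hat X$ and $\hat\ell$ are the same for all solutions, and $\hat X$ and $R$ are 1-Lipschitz in $X$. For almost every $X$, the Jacobian $J$ of $X\mapsto\hat X$ exists and is symmetric with spectrum in $[0,1]$. Averaging (4) over a standard Gaussian $u$ gives

$$\frac1N\sum_i\|r_i\|\le\sqrt{2\pi D}\,\rho. \tag{5}$$

## 3. Formulation via Zonoids

The variables in (2) change with $N$. To take a limit, we first move the problem to $\mathbb R^D$.

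For a finite positive measure $\mu$ on the unit sphere, let $\mathcal Z(\mu)$ be the compact convex set with support function

$$h_\mu(r)=\int\langle r,u\rangle_+\,d\mu(u).$$

This set is a zonoid containing the origin. For $\mu_w=\sum_z\|w_z\|\delta_{u_z}$, it is the zonotope $\sum_z[0,w_z]$. The total mass satisfies $|\mu|=\sqrt{2\pi}\,\mathbb E h_\mu(g)$ for standard Gaussian $g$, so it is proportional to the mean width of $\mathcal Z(\mu)$.

Let $\Pi_\mu$ be the projection onto $\mathcal Z(\mu)$. For a distribution $P$, define

$$\Psi_P(\mu)=\tfrac12\mathbb E_P\|x-\Pi_\mu x\|^2+\rho|\mu|,\qquad H_\mu(u)=\mathbb E_P\langle x-\Pi_\mu x,u\rangle_+,$$

and let $\rho_{\max}=\max_{\|u\|=1}\mathbb E_P\langle x,u\rangle_+$. We write $\Psi_N$ when $P$ is the empirical distribution.

**Theorem 1.** *Let $P$ have a finite second moment, and let $\rho>0$.*

*(a) $\Psi_P$ attains its minimum. A measure $\mu$ is a minimizer if and only if $H_\mu\le\rho$ on the sphere, with equality $\mu$-almost everywhere. All minimizers have the same projection map on the support of $P$. The zero measure is a minimizer if and only if $\rho\ge\rho_{\max}$.*

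*(b) $\min\Psi_N=\min F$. For every solution $w$, the measure $\mu_w$ minimizes $\Psi_N$, and $\hat x_i=\Pi_{\mu_w}x_i$.*

## 4. Analysis

### 4.1. Features and Degrees of Freedom

Let $N_0$ be the number of observations with $r_i=0$. Let $N_1$ be the number of observations lying in the interior of $\operatorname{conv}\{\hat x_1,\dots,\hat x_N\}$. By Theorem 1, $N_1\le N_0$.

**Theorem 2.** *Fix $N$, $D$ and $\rho>0$. For almost every $X$, the number $\hat K$ equals the multiplicity of the eigenvalue $1$ of $J$. Moreover,*

$$\operatorname{tr}J-\frac{D\hat\ell}{\rho}\le\hat K\le\operatorname{tr}J,\qquad \hat K-DN_0\le\hat m\le\hat K-DN_1.$$

Comparison with $w=0$ gives $\hat\ell\le\|X\|^2/(2N\rho)$. For i.i.d. data of finite variance, with $D$ and $\rho$ fixed, the number of features therefore equals the degrees of freedom $\operatorname{tr}J$ up to a bounded error.

### 4.2. Number of Features in Fixed Dimension

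**Assumption 1.** The dimension $D$ is fixed, and the rows of $X$ are i.i.d. from a distribution $P$ with a density and a finite second moment. The boundary of the support of $P$ has Lebesgue measure zero.

We call the density *positive* if it is positive almost everywhere on $\mathbb R^D$. This holds for every latent feature model with additive Gaussian noise of any level $\sigma>0$.

For $\rho>0$, let $\mathcal Z_\rho$ be the zonoid of a minimizer of $\Psi_P$. Set $\mathcal Z_0=\mathbb R^D$, and let $\Pi_\rho$ be the projection onto $\mathcal Z_\rho$. Define

$$\delta(\rho)=\mathbb E_P[\operatorname{div}\Pi_\rho(x)],\qquad \delta_{\rm out}(\rho)=\mathbb E_P\big[\operatorname{div}\Pi_\rho(x)\,\mathbf 1\{x\notin\mathcal Z_\rho\}\big]=\delta(\rho)-D\,P(\mathcal Z_\rho).$$

By Theorem 1, these numbers do not depend on the chosen minimizer.

**Theorem 3.** *Under Assumption 1, let the penalties $\rho_N>0$ be deterministic and converge to $\rho\in[0,\infty)$. Then, in probability,*

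$$\frac{\hat K}{N}\to\delta(\rho),\qquad\frac{\hat m}{N}\to\delta_{\rm out}(\rho).$$

*In particular, $\hat K/(ND)\to1$ if $\rho_N\to0$. If the density is positive and $0<\rho<\rho_{\max}$, then $\delta(\rho)>0$. If in addition $D\ge2$, then $\delta_{\rm out}(\rho)>0$.*

The tuning $\lambda=\tau=N^{-1/2}$ of Yen et al. gives $\rho_N=\sqrt{2/N}$. At this tuning every solution has at least $(1-o_P(1))ND$ features.

For $\rho>\rho_{\max}$, the estimator is eventually zero. Thus, when the density is positive, every fixed penalty other than $\rho_{\max}$ selects either no features or at least order $N$ of them.

As an example, take $P=\mathcal N(0,\sigma^2I)$ and $0<\rho<\sigma/\sqrt{2\pi}$. The criterion of Theorem 1 shows that $\mathcal Z_\rho$ is the centered ball whose radius $t$ solves $\mathbb E(\|x\|-t)_+=\sqrt{2\pi}\,\rho\,\mathbb E\|g\|$. Hence

$$\delta(\rho)=D\,P(\|x\|\le t)+(D-1)\,\mathbb E\Big[\frac t{\|x\|}\mathbf 1\{\|x\|>t\}\Big].$$

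### 4.3. Number of Features in High Dimension

Now let $X=Z^*W^*+\sigma G$. Here $Z^*$ is any fixed binary matrix, $W^*$ is any fixed dictionary with rows $w_k^*$, and $G$ has i.i.d. standard Gaussian entries. Put

$$\ell^*=\sum_k\|w_k^*\|,\qquad \beta=\frac{\sqrt{2\pi}\,\rho}{\sigma}=\frac{2\sqrt{\pi\lambda\tau}}{\sigma}.$$

**Theorem 4.** *(a) For all $N$, $D$ and $\sigma,\rho>0$,*

$$\frac{\mathbb E\hat K}{ND}\ge1-\beta-\frac1D-\frac{\ell^*}{N\rho}-\frac{2\pi\big(D+\sqrt{2D\log N}\big)}{\beta N}.$$

*(b) Suppose that $D\to\infty$, $\beta\to\beta_0\in[0,\infty)$, $\beta N/(D+\log N)\to\infty$ and $\ell^*=o(\sigma D)$. Then, in probability,*

$$\frac{\hat K}{ND}\to(1-\beta_0)_+.$$

For fixed $\beta>0$, the sample size condition is just $N/D\to\infty$. The condition on $\ell^*$ allows strong signals, such as $o(\sqrt D)$ dictionary elements that each have norm $\sigma\sqrt D$.

### 4.4. Parameter Recovery under Noise

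A solution with many features might still put most of its weight on a few of them. The next result excludes this.

**Theorem 5.** *Under Assumption 1, let the density be positive, let $D\ge2$, and fix $\lambda,\tau>0$. Then no minimizer of $\Psi_P$ has an atom. Almost surely, and uniformly over solutions,*

$$\max_u\mu_w(\{u\})\to0\qquad\text{and}\qquad\|\hat c\|_2\to0.$$

Theorem 8 of Yen et al. bounds $\|\hat c-c^*\|_2$ in terms of a restricted strong convexity constant. If $c^*$ is the indicator of $K$ true features, then in the setting of Theorem 5 this error tends to $\sqrt K$, which is the error of the zero estimator.

### 4.5. Approximate Solutions

**Theorem 6.** *Under Assumption 1, let the density be positive, let $D\ge2$, and fix $0<\rho<\rho_{\max}$. There are constants $a,a'>0$, depending on $P$ and $\rho$, for which the following hold with probability tending to one.*

*(a) For all $1\le T\le aN/\log N$, every $c\ge0$ with $\|c\|_0\le T$ satisfies $F(c)\ge\min F+a/T^2$.*

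*(b) If $D=2$, then for every $T\ge1$ some $c\ge0$ with $\|c\|_0\le T$ satisfies $F(c)\le\min F+a'/T^2$.*

Part (a) applies to every algorithm that adds one feature per iteration, even with an exact MAX-CUT oracle. Part (b) shows that its exponent is sharp in the plane.

## 5. Discussion

Two mechanisms produce the features. An observation inside the zonoid is fitted exactly, and this costs $D$ features. An observation outside the zonoid that projects onto a flat face bends that face, because splitting a segment in two improves the fit to first order while raising the penalty only to second order. These mechanisms correspond to the terms $D\,P(\mathcal Z_\rho)$ and $\delta_{\rm out}(\rho)$.

The results are compatible with the risk bound of Yen et al., which concerns early stopping. They also leave room for exact selection at moderate $N$ when the penalty is much larger than the noise. We give no quantitative lower bound on $\delta(\rho)$ in that regime, and Theorem 4 gives only $\hat K=o_P(ND)$ when $\beta_0\ge1$. We have not determined the sharp exponent in Theorem 6 for $D\ge3$.

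## 6. Appendix

### 6.1. Proof of Theorem 1

**(a)** Write $r_\mu(x)=x-\Pi_\mu x$. Since $0\in\mathcal Z(\mu)$, we have $\|r_\mu(x)\|\le\|x\|$. With $d_H$ the Hausdorff distance, it follows that

$$\big|\tfrac12\|r_\mu(x)\|^2-\tfrac12\|r_\nu(x)\|^2\big|\le\|x\|\,d_H(\mathcal Z(\mu),\mathcal Z(\nu)). \tag{6}$$

Weak convergence of measures implies convergence of the support functions, and hence Hausdorff convergence of the zonoids. So $\Psi_P$ is weakly continuous. Its sublevel sets have bounded mass, and therefore it attains its minimum.

Expand the square of $r_\nu=r_\mu+(\Pi_\mu x-\Pi_\nu x)$. Using $\langle r_\mu,\Pi_\mu x\rangle=h_\mu(r_\mu)$ and $\langle r_\mu,\Pi_\nu x\rangle\le h_\nu(r_\mu)$, we obtain

$$\Psi_P(\nu)-\Psi_P(\mu)\ge\int(\rho-H_\mu)\,d(\nu-\mu)+\tfrac12\mathbb E_P\|\Pi_\mu x-\Pi_\nu x\|^2. \tag{7}$$

The criterion in the theorem says exactly that the integral in (7) is nonnegative for every $\nu$. It is therefore sufficient.

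Conversely, let $\mu$ be a minimizer, and put $\mu_t=(1-t)\mu+t\nu$. Applying (7) with base point $\mu_t$ gives

$$0\ge\Psi_P(\mu)-\Psi_P(\mu_t)\ge t\int(\rho-H_{\mu_t})\,d(\mu-\nu).$$

Divide by $t$ and let $t\downarrow0$. The projections converge pointwise, so dominated convergence yields the criterion.

By (7), two minimizers now have the same projection $P$-almost everywhere. By continuity the projections agree on the support of $P$. The last assertion is the criterion at $\mu=0$.

**(b)** For a solution $w$, each $\hat x_i$ lies in $\mathcal Z(\mu_w)$. By (4),

$$N\rho\hat\ell=\sum_i\langle r_i,\hat x_i\rangle\le\sum_i h_{\mu_w}(r_i)\le N\rho\hat\ell.$$

Thus $\langle r_i,\hat x_i\rangle=h_{\mu_w}(r_i)$ for every $i$, which means that $\hat x_i=\Pi_{\mu_w}x_i$. Conditions (3) and (4) then give the criterion in (a) for the empirical distribution. Finally, $\Psi_N(\mu_w)$ equals the value of (2). ∎

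### 6.2. Proof of Theorem 2

**Generic data.** Call $z$ *active* if $\|R^Tz\|=N\rho$. For such $z$, set $u_z=R^Tz/(N\rho)$ and call $zu_z^T$ its *atom*. By (3), every representation of $\hat X$ as a nonnegative combination of active atoms is a solution. Call a solution *basic* if its atoms are linearly independent. By Carathéodory's theorem for cones, the support of every solution contains the support of a basic one.

For $S\subseteq\{0,1\}^N$, let $\mathcal X_S$ be the set of $X$ that have a basic solution with support $S$. This set is semialgebraic. On it, the coefficients $\alpha_z=\|w_z\|$ are uniquely determined, and they are semialgebraic functions of $X$, as is $R$.

Semialgebraic sets have null boundary, and semialgebraic maps on open sets are differentiable almost everywhere (Bochnak et al., 1998). There are finitely many sets $S$. So for almost every $X$, and every $S$ with $X\in\mathcal X_S$, the identity

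$$\hat X=\frac1{N\rho}MR,\qquad M=\sum_{z\in S}\alpha_z zz^T \tag{8}$$

holds near $X$ and can be differentiated at $X$. Fix such $X$ and $S$.

**Counting features.** Let $V$ be the span of the atoms indexed by $S$, so that $\dim V=|S|$. For $\Delta\in V$ and small $|t|$, the matrix $\hat X+t\Delta$ is a positive combination of the same atoms. By (3), the data $X+t\Delta$ then has the same residual $R$. Thus $J$ is the identity on $V$.

Since $J$ is symmetric, $V^\perp$ has an orthonormal basis of eigenvectors. Let $\Delta$ be one of them, with eigenvalue $\theta\in[0,1]$. Differentiating (8) along $\Delta$ gives

$$\theta\Delta=\sum_{z\in S}\dot\alpha_z\,zu_z^T+\frac{1-\theta}{N\rho}M\Delta.$$

The sum lies in $V$, so pairing with $\Delta$ yields

$$\theta=(1-\theta)\frac{\langle\Delta,M\Delta\rangle}{N\rho}.$$

In particular $\theta\ne1$. Hence $V$ is the whole eigenspace of $1$. All basic solutions therefore have the same size, and $\hat K=\dim V$.

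The map $\Delta\mapsto M\Delta$ is positive semidefinite with trace $D\operatorname{tr}M\le DN\hat\ell$. Summing over the basis of $V^\perp$ gives $0\le\operatorname{tr}J-\hat K\le D\hat\ell/\rho$.

**Lower bound on $\hat m$.** Let $z$ be active, and suppose $r_i\ne0$. Flipping $z_i$ and using (3) gives

$$\|N\rho\,u_z+(1-2z_i)r_i\|\le N\rho.$$

This forces $(1-2z_i)\langle r_i,u_z\rangle<0$, so $z_i$ is determined by $u_z$. Atoms with the same direction therefore agree outside the $N_0$ rows with zero residual. The atoms of a solution with $m$ directions span a space of dimension at most $m+DN_0$. This dimension is at least $\hat K$.

**Upper bound on $\hat m$.** Let $\mathcal I$ index the $N_1$ interior observations. They are interior to $\mathcal Z(\mu_w)$. Moving them slightly leaves all residuals from this zonotope unchanged, so it stays optimal by Theorem 1. Hence $J$ fixes every matrix supported on the rows $\mathcal I$, and these matrices lie in $V$. Deleting those rows maps $V$ onto a space of dimension $\hat K-DN_1$.

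By Carathéodory's theorem, the remaining rows of $\hat X$ form a nonnegative combination of at most $\hat K-DN_1$ truncated atoms. Let $v_j$ be their directions multiplied by their coefficients. Pairing with $R$, which vanishes on $\mathcal I$, shows that $\sum_j\|v_j\|=\hat\ell$.

The zonotope $\sum_j[0,v_j]$ contains $\hat x_i$ for every $i\notin\mathcal I$. These points include all extreme points of $\operatorname{conv}\{\hat x_i\}$, so the zonotope contains every fitted point. Thus $\hat X=\sum_j\zeta_jv_j^T$ with $\zeta_j\in[0,1]^N$.

Write $\zeta_j=\sum_zp_{jz}z$ as a convex combination, and put $w'_z=\sum_jp_{jz}v_j$. Then $w'$ has fit $\hat X$ and total length at most $\hat\ell$, so it is a solution. Equality must hold in the triangle inequality for each $w'_z$. Each nonzero $w'_z$ therefore has the direction of some $v_j$. ∎

### 6.3. Proof of Theorem 3

Write $\mathcal Z=\mathcal Z_\rho$, $\Pi=\Pi_\rho$ and $f_i=\hat x_i-\Pi x_i$. Let $\Omega$ be the interior of the support of $P$, so that $P(\Omega)=1$. Since $P$ has a density, Theorem 2 applies almost surely.

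**Lemma 1.** *$\frac1N\sum_i\|f_i\|\to0$ almost surely, and $\mathbb E\|f_1\|\to0$.*

*Proof.* For $\rho=0$, the first claim follows from (5). For $\rho>0$, let $\mu$ be the population minimizer, and let $H^N_\mu$ be the empirical version of $H_\mu$. Apply (7) to the empirical problem with $\nu=\mu_w$, and use $\int(\rho-H_\mu)\,d(\mu_w-\mu)\ge0$. This gives

$$\frac1{2N}\sum_i\|f_i\|^2\le\Big(|\rho_N-\rho|+\sup_{\|u\|=1}|H_\mu^N(u)-H_\mu(u)|\Big)(\hat\ell+|\mu|).$$

The function $u\mapsto\langle r_\mu(x),u\rangle_+$ is $\|x\|$-Lipschitz. The supremum therefore tends to zero by the law of large numbers on finite nets. Also, $\hat\ell$ stays bounded almost surely. This proves the first claim.

Since $\|f_i\|\le2\|x_i\|$, the averages are uniformly integrable. The second claim follows by exchangeability. ∎

**Lemma 2.** *$N_0/N$ and $N_1/N$ converge to $P(\mathcal Z)$ almost surely.*

*Proof.* If $r_i=0$, then $\operatorname{dist}(x_i,\mathcal Z)=\|f_i\|$. By Lemma 1, $\limsup N_0/N\le P(\operatorname{dist}(x,\mathcal Z)\le\eta)$ for every $\eta>0$. Letting $\eta\downarrow0$ gives the upper bound.

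For the lower bound, take a compact set $Q\subset\Omega\cap\operatorname{int}\mathcal Z$. Choose finitely many points $a_j$ in this open set whose convex hull contains $Q$ in its interior. Choose $\eta>0$ so that this remains true when each $a_j$ moves by at most $2\eta$, and so that $B(a_j,\eta)\subset\mathcal Z$.

Each ball $B(a_j,\eta)$ contains a positive limiting fraction of the sample. By Lemma 1, it eventually contains an $x_i$ with $\|\hat x_i-x_i\|=\|f_i\|\le\eta$. Then $Q$ is interior to the convex hull of the fitted points, so $\liminf N_1/N\ge P(Q)$. The boundary of a convex set is null, so $P(Q)$ can be taken arbitrarily close to $P(\mathcal Z)$. ∎

Lemma 1 does not imply that the derivatives of $f_i$ are small. We show that their average is small, using the weak continuity of $2\times2$ Jacobian minors, a classical device in the calculus of variations (Ball, 1977).

**Lemma 3.** *$\operatorname{tr}J/N\to\delta(\rho)$ in probability.*

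*Proof.* Let $J_{ij}$ be the $D\times D$ blocks of $J$, and put

$$e_i=\operatorname{div}_{x_i}f_i=\operatorname{tr}J_{ii}-\operatorname{div}\Pi(x_i)\in[-D,D].$$

By exchangeability, $\mathbb E(\frac1N\sum_ie_i)^2\le D^2/N+|\mathbb Ee_1e_2|$. The law of large numbers applies to $\operatorname{div}\Pi(x_i)$, so it suffices to prove that $\mathbb Ee_1e_2\to0$.

Fix $\eta>0$. Choose $\varphi\in C_c^\infty(\Omega\times\Omega)$ within $L^1$ distance $\eta$ of the density of $(x_1,x_2)$. For Lipschitz functions $A,B$ and coordinates $s,t$,

$$\int\varphi\,(\partial_sA\,\partial_tB-\partial_tA\,\partial_sB)=\int A\,(\partial_t\varphi\,\partial_sB-\partial_s\varphi\,\partial_tB).$$

For smooth $B$ this is integration by parts, and the general case follows by mollifying $B$.

Hold $x_3,\dots,x_N$ fixed. Take $A=(f_1)_k$, $B=(f_2)_l$, $s=(x_1)_k$ and $t=(x_2)_l$, and sum over $k$ and $l$. Since $J$ is symmetric and $f_2$ is 2-Lipschitz,

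$$\Big|\int\varphi\,\big(e_1e_2-\|J_{12}\|^2\big)\,dx_1dx_2\Big|\le C_\varphi\sup_{\operatorname{supp}\varphi}\|f_1\|, \tag{9}$$

where $C_\varphi$ does not depend on $N$.

By compactness, all $\varepsilon$-balls centered in $\operatorname{supp}\varphi$ have $P\otimes P$-measure at least some $q_\varepsilon>0$. Since $f_1$ is 2-Lipschitz,

$$\sup_{\operatorname{supp}\varphi}\|f_1\|\le2\varepsilon+q_\varepsilon^{-1}\,\mathbb E\big[\|f_1\|\mid x_3,\dots,x_N\big].$$

By Lemma 1, and since $\varepsilon$ is arbitrary, the right side of (9) tends to zero in expectation.

The factor $e_1e_2-\|J_{12}\|^2$ is bounded in absolute value by $D^2+D$. Replacing $\varphi$ by the density therefore gives

$$\limsup_{N\to\infty}\big|\mathbb Ee_1e_2-\mathbb E\|J_{12}\|^2\big|\le(D^2+D)\eta.$$

Finally, $\|J\|^2\le ND$ and exchangeability give $\mathbb E\|J_{12}\|^2\le D/(N-1)$. Since $\eta$ is arbitrary, $\mathbb Ee_1e_2\to0$. ∎

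We can now prove the theorem. If $\rho>0$, then $D\hat\ell/\rho_N$ stays bounded, so Theorem 2 and Lemma 3 give $\hat K/N\to\delta(\rho)$. If $\rho=0$, then Theorem 2 gives $DN_1\le\hat K\le DN$, and Lemma 2 gives $\hat K/N\to D$. In both cases, the limit of $\hat m/N$ follows from Theorem 2 and Lemma 2.

Suppose that the density is positive and $0<\rho<\rho_{\max}$. Then $\mathcal Z$ is compact and has more than one point. The Jacobian of $\Pi$ is positive semidefinite, so it vanishes wherever its trace does. Thus $\delta(\rho)=0$ would make $\Pi$ constant, which is false.

If $D\ge2$, the complement of $\mathcal Z$ is open and connected. So $\delta_{\rm out}(\rho)=0$ would make $\Pi$ constant on it. This is also false, because $\Pi$ maps the complement onto $\partial\mathcal Z$. ∎

### 6.4. Proof of Theorem 4

Rescale $X$ and $\rho$ so that $\sigma=1$. Put $n=ND$, and let $g_i$ be the rows of $G$. We use Stein's identity and its second-order form (Bellec & Zhang, 2021): for a Lipschitz map $f:\mathbb R^n\to\mathbb R^n$ and standard Gaussian $G$,

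$$\mathbb E[\langle G,f\rangle-\operatorname{div}f]=0,\qquad \mathbb E(\langle G,f\rangle-\operatorname{div}f)^2=\mathbb E\|f\|^2+\mathbb E\operatorname{tr}[(\nabla f)^2]. \tag{10}$$

We apply these identities to $f=R$, for which $\operatorname{div}R=n-\operatorname{tr}J$.

A centered ball of radius $t$ is the zonoid of a uniform measure of mass at most $\sqrt{2\pi D}\,t$. Adding the ball of radius $\max_i\|g_i\|$ to $\sum_k[0,w_k^*]$ gives a zonoid that contains all the data. By Theorem 1, its mass bounds $\hat\ell$. Since $\mathbb E\max_i\|g_i\|\le\sqrt D+\sqrt{2\log N}$, Theorem 2 yields

$$\frac{\mathbb E|\operatorname{tr}J-\hat K|}{n}\le\frac{\mathbb E\hat\ell}{N\rho}\le\frac{\ell^*}{N\rho}+\frac{2\pi\big(D+\sqrt{2D\log N}\big)}{\beta N}. \tag{11}$$

**(a)** Both $\|g_i\|$ and $\|r_i\|$ are 1-Lipschitz in $G$. By the Gaussian Poincaré inequality, their covariance is at most $1$. Using (10) and (5),

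$$n-\mathbb E\operatorname{tr}J=\mathbb E\langle G,R\rangle\le\sum_i\big(\sqrt D\,\mathbb E\|r_i\|+1\big)\le\beta n+N.$$

Combining this with (11) proves (a).

**(b)** The hypotheses imply that $D/N\to0$, that $N\rho\ell^*=o(n)$, and that the right side of (11) tends to zero.

Every $R'\in\mathcal C$ satisfies $|\langle Z^*W^*,R'\rangle|\le N\rho\ell^*$. Since $0\in\mathcal C$, we have $\|R\|^2\le\langle X,R\rangle\le N\rho\ell^*+\|G\|\|R\|$. Hence

$$\|R\|^2\le2N\rho\ell^*+\|G\|^2,$$

and $\mathbb E\|R\|^2=O(n)$. By (10), $n-\operatorname{tr}J=\langle G,R\rangle+O_P(\sqrt n)$. It remains to show that $\langle G,R\rangle=bn+o_P(n)$, where $b=\min(1,\beta)$.

Define

$$\gamma=\frac{\sqrt{2\pi}}N\sup_{\|u\|\le1}\sum_i\Big(\langle g_i,u\rangle_+-\frac{\|u\|}{\sqrt{2\pi}}\Big)\ge0.$$

Symmetrization and the contraction inequality give $\mathbb E\gamma\le2\sqrt{2\pi D/N}\to0$. Put $b'=b/(1+\gamma)$ and $R^0=b'G$. By (4), $R^0\in\mathcal C$. The projection inequality $\langle X-R,R^0-R\rangle\le0$ then gives

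$$\|R-R^0\|^2\le\langle X-R^0,R-R^0\rangle\le2N\rho\ell^*+(1-b')\langle G,R-R^0\rangle. \tag{12}$$

If $\beta>1$, then $1-b'=o_P(1)$, so the right side of (12) is $o_P(n)$.

If $\beta\le1$, put $\xi^2=\sum_i(\|g_i\|-\sqrt D)^2$, which has expectation at most $2N=o(n)$. By (5),

$$\langle G,R\rangle\le\sqrt D\sum_i\|r_i\|+\xi\|R\|\le\beta n+o_P(n).$$

Also $\langle G,R^0\rangle=\beta n+o_P(n)$. So the right side of (12) is again at most $o_P(n)$.

In both cases $\|R-R^0\|=o_P(\sqrt n)$. Therefore $\langle G,R\rangle=b'\|G\|^2+o_P(n)=bn+o_P(n)$. ∎

### 6.5. Proof of Theorem 5

We first show that a segment summand of a convex set receives the projections of a set of proportional volume. Let $\omega$ be the volume of the unit ball in $\mathbb R^{D-1}$.

**Lemma 4.** *Let $D\ge2$ and $\mathcal Z=\mathcal Y+[0,w]\subset B(0,L)$, with $\mathcal Y$ compact and convex and $w\ne0$. Let $\Pi$ be the projection onto $\mathcal Z$, and let $v\perp w$ be a unit vector. Then the set*

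$$A=\big\{x\in B(0,2L+3):\ \Pi x\in\mathcal Y+[\tfrac14w,\tfrac34w],\ \ \langle x-\Pi x,v\rangle\ge1\big\}$$

*has volume at least $\omega\|w\|/2$. For $x\in A$, the residual $x-\Pi x$ is orthogonal to $w$.*

*Proof.* Orthogonality holds because $\Pi x\pm w/4\in\mathcal Z$.

For the volume, take any $\bar x\in w^\perp$ within distance $1$ of $(L+2)v$. Let $\bar y$ be its nearest point in the orthogonal projection of $\mathcal Z$ onto $w^\perp$. Choose $y\in\mathcal Y$ projecting to $\bar y$, and put $r=\bar x-\bar y$.

Then $\langle r,v\rangle\ge1$. Moreover, each point $y+\zeta w$ with $\zeta\in[0,1]$ maximizes $\langle r,\cdot\rangle$ over $\mathcal Z$. Hence $x=y+\zeta w+r$ projects to $y+\zeta w$.

The component of $x$ in $w^\perp$ is $\bar x$, and its component along $w$ has norm at most $L$. So $x\in A$ whenever $\zeta\in[\frac14,\frac34]$. Thus $A$ contains a segment of length $\|w\|/2$ over every such $\bar x$, and Fubini's theorem finishes the proof. ∎

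Suppose that a minimizer $\mu$ has an atom at $u$. Apply Lemma 4 with $w=\mu(\{u\})u$. Since the density is positive, $P(A)>0$. For $t>0$ and $r=r_\mu(x)$, the second difference

$$\langle r,u+tv\rangle_++\langle r,u-tv\rangle_+-2\langle r,u\rangle_+$$

is nonnegative everywhere and at least $t$ on $A$. By Theorem 1, $H_\mu(u)=\rho$ and $H_\mu(u\pm tv)\le\rho\sqrt{1+t^2}$. Taking expectations gives $tP(A)\le\rho t^2$, which fails for small $t$. So $\mu$ has no atom.

By (6), compactness in the Hausdorff metric and the law of large numbers, $\Psi_N\to\Psi_P$ almost surely, uniformly on measures of bounded mass. Hence every weak limit point of a sequence of empirical minimizers $\mu_w$ minimizes $\Psi_P$.

Suppose that infinitely many of these measures had an atom of mass at least $\varepsilon$. Along a subsequence, both the measures and the locations of those atoms would converge. The limit would then have an atom of mass at least $\varepsilon$, which is impossible. So $\max_u\mu_w(\{u\})\to0$. Finally,

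$$\|\hat c\|_2^2=\frac{\tau}{2\lambda}\sum_z\|w_z\|^2\le\frac\tau{2\lambda}\,\hat\ell\,\max_u\mu_w(\{u\})\to0.\qquad∎$$

### 6.6. Proof of Theorem 6

**(a)** For a tuple $w=(w_1,\dots,w_T)$, write $\ell(w)=\sum_j\|w_j\|$, and let $\Psi_N(w)$ be the objective of its zonotope. If $\|c\|_0\le T$, then $F(c)\ge\Psi_N(w)$ for some such tuple, by Section 2. It therefore suffices to bound $\Psi_N(w)-\min F$ from below.

By (6), $\Psi_N$ is Lipschitz in the norm $\ell(\cdot)$ with constant $\rho+\frac1N\sum_i\|x_i\|$. With probability tending to one, this is at most a fixed constant.

We also have $\Psi_N(w)\ge\rho\ell(w)$, and $\min\Psi_P<\Psi_P(0)$ because $\rho<\rho_{\max}$. So there are constants $a_0,\ell_0>0$ and $L>4\ell_0$ such that, with probability tending to one, $\Psi_N(w)\ge\min F+a_0$ whenever $\ell(w)\notin[2\ell_0,L/2]$.

*A fixed tuple.* Fix $w$ with $\ell(w)\in[\ell_0,L]$ in general position, meaning that any $D$ or fewer of its vectors are linearly independent. Call $j$ *long* if $\|w_j\|\ge\ell_0/(2T)$. The long vectors have total length at least $\ell_0/2$.

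For each long $j$, choose a unit vector $v_j\perp w_j$, and let $A_j$ be the set given by Lemma 4. A nonzero residual is orthogonal to fewer than $D$ of the vectors $w_j$. Hence $\bigcup_jA_j$ has volume at least $\omega\ell_0/(4D)$.

This union lies in a fixed ball, and the density is positive. Its probability is therefore at least a constant $q>0$ that does not depend on $w$ or $T$. By Chernoff's bound, it contains at least $qN/2$ observations, except with probability $e^{-qN/8}$.

For $0<\eta\le1$, replace each long $w_j$ by the two vectors $\frac12(w_j\pm\eta v_j)$. The new zonotope contains the old one. The total length grows by at most

$$\sum_{j\text{ long}}\frac{\eta^2}{2\|w_j\|}\le\frac{\eta^2T^2}{\ell_0}.$$

Giving the two new vectors the coefficients $\zeta\pm\frac14$ produces $\zeta w_j+\frac\eta4v_j$. So for $x\in A_j$, the new zonotope contains $\Pi x+\frac\eta4v_j$. Half the squared distance from $x$ then drops by at least $\eta/4-\eta^2/32\ge\eta/5$. Since $\min F=\min\Psi_N$,

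$$\Psi_N(w)-\min F\ge\frac{q\eta}{10}-\frac{\rho\,\eta^2T^2}{\ell_0}.$$

Take $\eta=a_1/T^2$ with $a_1=\min\{1,q\ell_0/(20\rho)\}$. The right side is then at least $qa_1/(20T^2)$.

*All tuples.* For each $T$, cover $\{w:2\ell_0\le\ell(w)\le L/2\}$ by a net of mesh $a_2/T^2$ in the norm $\ell(\cdot)$, where $a_2$ is a small constant. The net can be chosen in general position, with lengths in $[\ell_0,L]$, and with at most $(CT^2)^{TD}$ points for a constant $C$.

For large $N$, a union bound over these nets and over $T\le aN/\log N$ gives failure probability at most $N\exp(3aDN-qN/8)$. This tends to zero for small $a$. For small $a_2$, the Lipschitz bound transfers the estimate from the net to every tuple with at most a factor of two lost. Decreasing $a$ if necessary proves (a).

**(b)** For $T<8$, take $c=0$. Otherwise put $k=\lfloor T/2\rfloor$, and order the vectors $w_z$ of a solution by angle. Cut this list at multiples of $2\pi/k$ in angle and at multiples of $\hat\ell/k$ in cumulative length, splitting vectors where necessary. This produces at most $2k$ blocks.

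Replace each block by its sum, which does not increase the total length. For a unit vector $r$, the support function changes only through blocks that have vectors strictly on both sides of $r^\perp$. There are at most two such blocks, and each changes it by at most $2\pi\hat\ell/k^2$. By (6), $\Psi_N$ increases by at most $4\pi\hat\ell k^{-2}\cdot\frac1N\sum_i\|x_i\|$.

Represent the projection of each $x_i$ onto the new zonotope with coefficients in $[0,1]$. Choosing an extreme point of the set of representations leaves at most two fractional coefficients. The corresponding vectors are orthogonal to the residual. Rounding these coefficients to the nearest integer therefore adds at most $\hat\ell^2/(2k^2)$ to half the squared error.

The result is a feasible point of (2), and hence of (1), with at most $T$ features. With probability tending to one, $\hat\ell$ and $\frac1N\sum_i\|x_i\|$ are bounded by constants. The excess objective is then at most $a'/T^2$. ∎
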